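# The Error Floor of Blind Decision Fusion with Drifting Detectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fusion center without training data receives binary decisions from a fixed number $N\ge3$ of conditionally independent detectors, each better than guessing by a fixed margin. The a priori probability varies arbitrarily while staying away from 0 and 1. The error probabilities of each detector change by at most a known amount $\Delta$ per decision. We prove that, after $k$ independent rounds, the minimax rms error in estimating the time-averaged a priori, false alarm and missed detection probabilities is of order $k^{-1/2}+\Delta^{\lceil N/2\rceil}$. The minimax excess error probability of on-line fusion over the best fixed fusion rule has the same order. The lower bound comes from fluctuating systems that exactly imitate a static one, and a recursive algorithm attains it up to a constant. For unequal drift bounds $\Delta^{\beta_i}$ with fixed $\beta_i>0$, the exponent $\lceil N/2\rceil$ is replaced by the value of a number partitioning problem. We also determine the minimax rate for tracking a single detector.

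## I. INTRODUCTION

The optimal fusion rule for a parallel detection system depends on the a priori probabilities and on the error probabilities of the local detectors [4]. Three conditionally independent detectors suffice to learn these quantities blindly, that is, from the local decisions alone. Mirjalily, Luo, Davidson and Bossé [12] gave a recursive algorithm of this kind and proved that its rms error in a static system is $O(k^{-1/2})$. They also recommended it for time-varying environments, and tested it on a step change in the a priori probability. We determine how far the rate $k^{-1/2}$ can be preserved, by any algorithm, when the detectors themselves vary.

At time $t=1,\ldots,k$, let $H^t\in\{0,1\}$ be the true hypothesis and let $u^t\in\{0,1\}^N$ be the vector of local decisions, where $N\ge3$. The pairs $(H^t,u^t)$ are independent over time, and the entries of $u^t$ are independent given $H^t$. Write $P_h(t)=\Pr(H^t=h)$, and let $P_i^f(t)$ and $P_i^m(t)$ be the false alarm and missed detection probabilities of detector $i$. With

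$$a_{i,0}(t)=(1-P_i^f(t),\,P_i^f(t))^T,\qquad a_{i,1}(t)=(P_i^m(t),\,1-P_i^m(t))^T,$$

the probabilities $J_h^t(x)=\Pr(H^t=h,\,u^t=x)$ form the vector

$$J_h^t=P_h(t)\,a_{1,h}(t)\otimes\cdots\otimes a_{N,h}(t).\tag{1}$$

We retain the nondegeneracy assumption of [12]. For a fixed $0<\epsilon\le1/4$,

$$\epsilon\le P_1(t)\le1-\epsilon,\qquad d_i(t):=1-P_i^f(t)-P_i^m(t)\ge\epsilon.\tag{2}$$

The drift is limited by

$$|P_i^f(t+1)-P_i^f(t)|\le\delta_i,\qquad |P_i^m(t+1)-P_i^m(t)|\le\delta_i,\qquad \delta_i=\Delta^{\beta_i},\tag{3}$$

where $0<\Delta\le1$ and the exponents $\beta_i>0$ are fixed. The case $\beta_1=\cdots=\beta_N=1$ is called *equal drift*. Nothing is assumed about the speed at which $P_1(t)$ changes. A system satisfying (1)–(3) is *admissible*. A blind algorithm sees only the $u^t$, but it may be randomized and may know $k,\epsilon,\Delta$ and $\beta$.

We consider two tasks. The first is to estimate the $2N+1$ overall rates

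$$\bar P_1=\frac1k\sum_tP_1(t),\qquad \bar P_i^f=\frac{\sum_tP_0(t)P_i^f(t)}{\sum_tP_0(t)},\qquad \bar P_i^m=\frac{\sum_tP_1(t)P_i^m(t)}{\sum_tP_1(t)}.\tag{4}$$

The second is to form a final decision $u_0^t$ from $u^1,\ldots,u^t$ with a small excess error probability

$$\mathcal E=\frac1k\sum_t\Pr(u_0^t\ne H^t)-\min_{f:\{0,1\}^N\to\{0,1\}}\frac1k\sum_t\Pr(f(u^t)\ne H^t).\tag{5}$$

If $H^t$ were revealed after each decision, counting and on-line gradient descent [16] would solve these tasks to accuracy $O(k^{-1/2})$ under any drift. An error that persists as $k\to\infty$ is therefore a cost of blindness.

Drift has been studied in the literature on crowdsourcing, where (1) is known as the Dawid–Skene model [5]. Bonald and Combes [2] used exponential weighting to track the current accuracies of symmetric detectors with error $O(\Delta^{1/3})$ for fixed $N$. Fu et al. [7] used a moving window. Mazzetto et al. [10] showed how to choose the window without knowing the drift. These methods treat the system as static within a window, and their bounds charge for the drift across it. They do not identify the accuracy attainable in (4) or (5).

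In this work we show that, for equal drift and fixed $N$ and $\epsilon$, both tasks have minimax error of order

$$k^{-1/2}+\Delta^{\lceil N/2\rceil}.$$

Thus there is an error floor, but it lies far below the tracking error. A fourth detector does not change its order, and every two detectors beyond three lower it by a further factor of $\Delta$. We find the exact exponent for all positive $\beta_i$, and we attain it with a number of stored variables that does not grow with $k$.

Section II presents the lower bound, the algorithm and their consequences. Section III treats the tracking of one detector. Section IV compares our results and techniques with earlier ones, and Section V concludes. The main proofs are in the appendices.

## II. THE ERROR FLOOR

### A. An Indistinguishability Result

For $S\subseteq\{1,\ldots,N\}$, define

$$b_i=\min\Big\{\beta_i,\sum_{j\ne i}\beta_j\Big\},\qquad b(S)=\sum_{i\in S}b_i,\qquad \tau=\min_S\max\{b(S),b(S^c)\}.\tag{6}$$

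In words, $\tau$ is the weight of the heavier side in the most even division of the detectors into two groups. For equal drift, $\tau=\lceil N/2\rceil$.

Call detector $i$ *dominant* if $\beta_i>\sum_{j\ne i}\beta_j$. At most one detector is dominant, and $b_j=\beta_j$ for every other detector. If $i$ is dominant, then $\tau=\sum_{j\ne i}\beta_j$. In all cases,

$$\beta_{\min}\le b_i\le\tau,\qquad b_i\le\sum_{j\ne i}b_j.\tag{7}$$

The last inequality is immediate unless some $j\ne i$ is dominant, and then $b_j\ge\beta_i\ge b_i$.

**THEOREM 1.** *There is a constant $c>0$, depending only on $N\ge3$, such that the following hold for all $k\ge1$ and $0<\Delta\le1$.*

*a) For each quantity in (4), every blind estimator has rms error at least $c(k^{-1/2}+\Delta^\tau)$ on some admissible system.*

*b) Every blind on-line fusion algorithm has $\mathcal E\ge c(k^{-1/2}+\Delta^\tau)$ on some admissible system.*

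*Both statements remain true if $P_1(t)$ must be constant and each of $P_i^f(t)$ and $P_i^m(t)$ must stay in an interval of length $\delta_i$.*

The proof is in Appendix A. It uses a fictitious state in which the detectors in $S$ behave as under $H_1$ and the others behave as under $H_0$. Fluctuations of the false alarm probabilities in $S$ can add this state to $J_0$ with a weight of order $\prod_{i\in S}\delta_i$. Fluctuations of the missed detection probabilities in $S^c$ can subtract it from $J_1$ with a weight of order $\prod_{i\notin S}\delta_i$. When the two weights agree, the fusion center observes no change, although the a priori probability has moved.

### B. An Algorithm That Reaches the Floor

We write $\|\cdot\|$ for the $\ell_1$ norm and its induced matrix norm, and $e(x)$ for the unit vector indexed by $x$. For $v,w\in\mathbb R^2$, let $\det(v,w)=v(0)w(1)-v(1)w(0)$. Then $|\det(v,w)|\le\|v\|\|w\|$ and $\det(a_{i,0},a_{i,1})=d_i$. Define the $2\times2$ matrix $\Pi_i(t)$ by

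$$\Pi_i(t)w=\frac{\det(a_{i,0}(t),w)}{d_i(t)}\,a_{i,1}(t).\tag{8}$$

It preserves $a_{i,1}(t)$ and annihilates $a_{i,0}(t)$. Given approximations $M_i$ to these matrices, we combine them by a weighted majority:

$$T(M)=\sum_{S:\,b(S)>b(S^c)}\ \bigotimes_{i=1}^NM_i^S,\qquad M_i^S=\begin{cases}M_i,&i\in S,\\ I-M_i,&i\notin S.\end{cases}\tag{9}$$

**LEMMA 1.** *If $\|M_i-\Pi_i(t)\|\le x_i$ for all $i$, then*

$$\|T(M)(J_0^t+J_1^t)-J_1^t\|\le\sum_{S:\,b(S)\ge\tau}\ \prod_{i\in S}x_i\prod_{i\notin S}(1+x_i).$$

*Proof.* The sum of $\bigotimes_iM_i^S$ over all $S$ is the identity. Hence the vector on the left equals

$$\sum_{b(S)>b(S^c)}\Big(\bigotimes_iM_i^S\Big)J_0^t-\sum_{b(S)\le b(S^c)}\Big(\bigotimes_iM_i^S\Big)J_1^t.$$

We have $b(S)\ge\tau$ in the first sum and $b(S^c)\ge\tau$ in the second. The vectors $M_ia_{i,0}$ and $(I-M_i)a_{i,1}$ have norm at most $x_i$. The vectors $(I-M_i)a_{i,0}$ and $M_ia_{i,1}$ have norm at most $1+x_i$. Now use (1) and $P_0(t)+P_1(t)=1$. ∎

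To reach the floor we need $x_i=O(\Delta^{b_i})$, which is in general much smaller than the error of any estimate of $\Pi_i(t)$. However, $T$ is affine in each $M_i$. If the $M_i$ are independent, only their *means* need to be this accurate.

We build such matrices from a coarse estimate, supplied by the following result [12, Theorem 1]. Consider three detectors $i,j,l$ of a static system satisfying (2). Let $c_{ij},c_{il},c_{jl}$ be the covariances of their decisions and $c_{ijl}$ their joint third central moment. Then $c_{ij}=P_0P_1d_id_j$. With $X=c_{ijl}/\sqrt{c_{ij}c_{il}c_{jl}}$ and $Y=\sqrt{c_{ij}c_{il}/c_{jl}}$,

$$P_1=\frac12-\frac{X}{2\sqrt{X^2+4}},\quad P_i^f=Eu_i-Y\sqrt{\frac{P_1}{P_0}},\quad P_i^m=1-Eu_i-Y\sqrt{\frac{P_0}{P_1}}.\tag{10}$$

**Drift-Compensated Fusion Algorithm**

*Initial Step:* Replace $\Delta$ by $\max\{\Delta,k^{-1/(2\tau)}\}$. Put $\delta=\Delta^{\beta_{\min}}$ and $L=\lceil4\max_ib_i/\beta_{\min}\rceil$. Starting from $\nu_0=0$ and $\kappa_0=1$, define

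$$\nu_\ell=1+(N-1)\nu_{\ell-1},\qquad \kappa_\ell=\epsilon(\epsilon\kappa_{\ell-1}/2)^{N-1},\qquad \mu=\epsilon\kappa_L^2/2,\qquad\theta=1-\mu^2.$$

Let $R$ be the least positive integer with $\theta^R\le\Delta^\tau$. Divide time into frames of $1+2N\nu_L$ instants, and let $t_n$ be the first instant of frame $n$. Frame $n$ is *active* if it is complete and $n>\lceil1/\delta\rceil+2R$. Set $M_i=0$ and $\phi(x)=1/2$ for all $i$ and $x$, and let $F$ be the uniform distribution on $\{0,1\}^N$.

*Iterations* (frame $n$; an incomplete last frame uses only Step a):

a) At each instant $t$, decide $u_0^t=1$ with probability $\phi(u^t)$. Put $W^t=T(M)e(u^t)$ if the frame is active, and $W^t=0$ otherwise.

b) If the frame is active, compute $G_n=\sum_{t\in\text{frame }n}(e(u^t)-2W^t)$. Replace $\phi$ by $\phi-k^{-1/2}G_n$, with each entry clipped to $[0,1]$.

c) Replace $F$ by $(1-\delta^{2/3})F+\delta^{2/3}e(u^{t_n})$. For each $i$, apply (10) to the moments under $F$ of a fixed triple containing $i$. Clip the results to $[0,1]$, using $1/2$ if a covariance is not positive. This gives probability vectors $\tilde a_{i,0}$ and $\tilde a_{i,1}$.

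d) For each $i$ and $h$, compute a *probe* $V_{i,h}=V_{i,h}^{(L)}$ by the recursion

$$V^{(0)}_{i,h}=\tilde a_{i,h},\qquad V^{(\ell)}_{i,h}=e(u_i^s)\prod_{j\ne i}\Big[(2h-1)\det\big(V^{(\ell-1)}_{j,1-h},\,e(u_j^s)\big)\Big].\tag{11}$$

Every call at a level $\ell\ge1$ has its own preassigned instant $s\ne t_n$ in the frame and makes its own lower-level calls. Thus a probe uses $\nu_L$ instants, and no instant serves two calls.

e) Put $K_i=\det(V_{i,0},V_{i,1})$, and let $Q_i$ be the matrix $w\mapsto\det(V_{i,0},w)V_{i,1}$. Update

$$M_i\leftarrow(1-\mu K_i)M_i+\mu Q_i.\tag{12}$$

Two copies of the $M_i$ are updated in this way. Each copy is reset to zero every $2R$ frames, with the resets $R$ frames apart. Step a uses the older copy, which in an active frame has had between $R$ and $2R$ updates.

*Output:* Put $\hat J_1=k^{-1}\sum_tW^t$ and $\hat J_0=k^{-1}\sum_te(u^t)-\hat J_1$. Let $\hat P_1$ be $\sum_x\hat J_1(x)$ clipped to $[\epsilon,1-\epsilon]$. Let $\hat P_i^f$ and $\hat P_i^m$ be

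$$\frac{\sum_{x:x_i=1}\hat J_0(x)}{1-\hat P_1}\qquad\text{and}\qquad\frac{\sum_{x:x_i=0}\hat J_1(x)}{\hat P_1},$$

respectively, clipped to $[0,1]$.

The product in (11) acts as a gate, since its mean is nearly zero unless $H^s=h$. The mean of a probe is therefore nearly a multiple of $a_{i,h}$. The multiple depends on the unknown a priori probabilities, and the recursion (12) removes it.

**THEOREM 2.** *There is a constant $C$, depending only on $N\ge3$, $\epsilon$ and $\beta$, such that for all $k\ge1$, all $0<\Delta\le1$ and every admissible system, the algorithm estimates each quantity in (4) with rms error at most $C(k^{-1/2}+\Delta^\tau)$, and its decisions satisfy*

$$\mathcal E\le C(k^{-1/2}+\Delta^\tau).$$

The proof is in Appendix B. The number of stored variables and the number of arithmetic operations per instant depend only on $N$ and $\beta$.

### C. Consequences

1) *Smoothness needed for the static rate.* Theorem 2 uses only the size of one step, whereas Theorem 1 holds even when the entire range of variation is that small. The two bounds therefore settle every intermediate drift model.

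**COROLLARY 1.** *Assume (1) and (2). Suppose that $P_i^f$ and $P_i^m$ change by at most $(|t-s|/k)^{\beta_i}$ between any instants $s$ and $t$, where $0<\beta_i\le1$. Then both tasks have minimax error of order $k^{-\min\{1/2,\tau\}}$. For a common Hölder exponent $\beta$, the rate $k^{-1/2}$ is attainable if and only if*

$$\beta\ge\frac1{2\lceil N/2\rceil}.$$

*Proof.* Take $\Delta=1/k$. The class is contained in the admissible class and contains the restricted class of Theorem 1. ∎

The threshold is $1/4$ for three or four detectors, $1/6$ for five or six, and $1/8$ for seven or eight.

2) *A shared random environment.* Suppose that $P_1$ is constant and that an unobserved i.i.d. environment, independent of the hypotheses, sets the error probabilities at each instant. Assume that (1) and (2) hold given the environment, and that each error probability stays in an unknown interval of length $\Delta$. The result is a static system whose decisions have conditional covariances of order up to $\Delta^2$.

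**COROLLARY 2.** *If two such systems have the same distribution of local decisions, then their a priori probabilities and their mean error probabilities differ by at most $C\Delta^{\lceil N/2\rceil}$, where $C$ depends only on $N$ and $\epsilon$. This order is attained.*

*Proof.* Apply Theorem 2 conditionally on the environment and let $k\to\infty$. The same estimator is then within $O(\Delta^{\lceil N/2\rceil})$ of the parameters of both systems. The pairs constructed in Appendix A attain this order. ∎

3) *Unequal drift.* The exponent depends on how evenly the $\beta_i$ can be divided. For example, $\beta=(2,2,2)$ gives $\tau=4$, while $\beta=(1,2,3)$ gives $\tau=3$. For positive integers with no dominant entry, $\tau=\frac12\sum_i\beta_i$ exactly when they split into two groups of equal sum. Computing $\tau$ is therefore NP-hard when $N$ is part of the input [8].

## III. TRACKING A SINGLE DETECTOR

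Suppose now that we want the current error probabilities of one detector. A blind algorithm must calibrate it against the others, which may drift much faster. The next result shows that their drift bounds matter only through their product.

**THEOREM 3.** *Over admissible systems, the minimax rms error of blind estimation of $P_i^f(k)$, or of $P_i^m(k)$, lies between two positive constant multiples of*

$$k^{-1/2}+\delta_i^{1/3}+\prod_{j\ne i}\delta_j.$$

*The constants depend only on $N\ge3$, $\epsilon$ and $\beta$.*

The proof is in Appendix C. The lower bounds for the first two terms hold even when the hypotheses are revealed. Thus blindness costs only a constant factor whenever $\prod_{j\ne i}\delta_j\le\delta_i^{1/3}$. For instance, a detector with drift $\Delta^{12}$ can be tracked to accuracy $O(k^{-1/2}+\Delta^4)$ with the help of four detectors with drift $\Delta$. None of those four can itself be tracked to better than order $\Delta^{1/3}$.

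## IV. COMPARISON WITH EXISTING METHODS

The direct form of the algorithm in [12] averages over the entire record. Its worst-case limiting error does not tend to zero with the drift. To see this, take the construction of Appendix A for $\Delta=1$. Instead of drawing the sign patterns at random, hold each one for a fraction of the time equal to its probability. Join these stretches by linear ramps, slow enough to satisfy any prescribed drift bounds. As $k\to\infty$ the ramps become negligible, and the averaged moments converge to those of the static base system. By (10), the estimate of $P_1$ then has limiting error $16^{-N}/4$.

Exponential weighting and restarts, which are also proposed in [12], cannot give the optimal floor for equal drift when $N\ge5$. The $N$-detector method there obtains $P_1$ from a fixed set of three detectors. By Theorem 1 with $N=3$, every estimator of that kind has a floor of order at least $\Delta^2$.

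The closest guarantees under drift are those of [2] and [10]. They concern current accuracies and involve the largest drift among the detectors. Under (3) their drift term is of order $\max_j\delta_j^{1/3}$, and averaging these bounds over time does not reduce it. For equal drift, Theorem 2 replaces $\Delta^{1/3}$ by $\Delta^{\lceil N/2\rceil}$ for the overall rates. For current values, Theorem 3 confirms the order $\Delta^{1/3}$ under equal drift. It improves the drift term for every detector whose exponent exceeds $\beta_{\min}$. On the other hand, the method of [10] needs no drift bound, and ours does.

Several of our techniques have precedents.

- Wang, Brown, Cai and Levine [15] used independent perturbations at neighboring design points, with matched moments, to bound the accuracy of variance estimation under a rough mean. Our lower bound follows that principle.
- Making the bias a high-order product of nuisance errors is the idea behind higher-order influence functions [14] and higher-order orthogonality [3, 9]. Estimating different factors on separate samples is used in [13].
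- Egami and Shin [6] develop debiased inference from several conditionally independent imperfect labels.
- Albert and Dodd [1] observed that different dependence structures are hard to distinguish with few diagnostic tests. Corollary 2 quantifies this effect for small random effects.
- Step b is the method of Zinkevich [16], and the telescoping in Appendix B is the standard one for mixingales [11].

The contributions here are the cancellation across a partition of the detectors, the majority operator (9) and probes (11) that match it, and the resulting exact exponents.

## V. CONCLUDING REMARKS

For a fixed number of detectors satisfying (1)–(3), the rate $k^{-1/2}$ of static blind fusion can be preserved until $k$ is of order $\Delta^{-2\tau}$. Beyond that point, more data do not improve the order of the worst-case error in (4) or (5). Three questions remain open.

1) *Dependence on $N$:* Our bounds match in $k$ and $\Delta$, but the constant in Theorem 2 grows very quickly with $N$ and $1/\epsilon$. We have not simulated the algorithm, and we do not claim that it is practical with the stated tuning.

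2) *Unknown drift:* The algorithm uses $\Delta$ and $\beta$. We do not know whether the same rates are attainable without them.

3) *Several hypotheses:* With binary detectors and more than two hypotheses, the matrices (8) have no direct analogue, and the exponent may be different.

## APPENDIX A: PROOF OF THEOREM 1

**The base system.** Let all error probabilities be $1/3$. Let $P_1=1/2$ if $N$ is even and $P_1=2/3$ if $N$ is odd. In this appendix, $P_h$ and $a_{i,h}$ without a time argument refer to this system, and $A_h=\bigotimes_ia_{i,h}$. If $x$ has $|x|$ ones, then $A_1(x)/A_0(x)=2^{2|x|-N}$. Hence any $x^*$ with $\lfloor N/2\rfloor$ ones satisfies

$$P_0A_0(x^*)=P_1A_1(x^*).\tag{13}$$

**A two-point bound for fusion.** Consider two i.i.d. laws $J^+$ and $J^-$ for $(H^t,u^t)$ such that

$$J_0^+(x^*)-J_1^+(x^*)\ge g,\qquad J_1^-(x^*)-J_0^-(x^*)\ge g$$

for some $g>0$. Suppose that the two laws of $(u^1,\ldots,u^k)$ have total variation distance at most $1/2$. Let $\phi_t$ be the probability that a given algorithm decides 1, given $u^1,\ldots,u^{t-1}$ and $u^t=x^*$. Its error probability at time $t$ exceeds that of the Bayes rule by at least $gE^+\phi_t$ under $J^+$, and by at least $g(1-E^-\phi_t)$ under $J^-$. These two quantities sum to at least $g/2$. So under one of the two laws,

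$$\text{the average excess over the Bayes rule is at least }g/4.\tag{14}$$

**The term $k^{-1/2}$.** Change one of the $2N+1$ base parameters by $\pm\zeta$, where $\zeta=1/(24\sqrt k)$. Both static systems are admissible. The Kullback–Leibler divergence between Bernoulli laws with parameters $p,q\in[1/4,3/4]$ is at most $16(p-q)^2/3$. Thus the divergence between the two laws of $(H^t,u^t)$ is at most $22\zeta^2$. By Pinsker's inequality, the two records have total variation distance at most $1/2$.

It follows that any estimator of the changed parameter errs by at least $\zeta$ with probability at least $1/4$ under one of the systems. Its rms error there is at least $\zeta/2$. If the changed parameter is $P_1$, then (13) shows that (14) applies with $g=2\zeta3^{-N}$. This proves lower bounds of order $k^{-1/2}$ for both tasks.

**The fluctuating systems.** Divide the detectors into nonempty sets $S_0$ and $S_1$. Put $\omega(S)=\prod_{i\in S}\delta_i$ if $|S|\ge2$, and $\omega(S)=1$ if $|S|=1$. Let

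$$\rho=\pm\rho_0,\qquad \rho_0=\tfrac14\,16^{-N}\min\{\omega(S_0),\omega(S_1)\}.\tag{15}$$

The division can be chosen so that the minimum is at least $\Delta^\tau$. If no detector is dominant, take a minimizer in (6), which is necessarily a nonempty proper subset. If $i$ is dominant, take $\{i\}$ and its complement.

Use the constant a priori probabilities $P_0+\rho$ and $P_1-\rho$, which lie in $[1/4,3/4]$. Define

$$\lambda_0=\frac{\rho}{P_0+\rho},\qquad\lambda_1=\frac{-\rho}{P_1-\rho}.$$

Then $\rho_0\le|\lambda_h|\le16^{-N}\omega(S_h)$. For each $h$ we construct random variables $\xi_i$, $i\in S_h$, with

$$E\prod_{i\in U}\xi_i=\lambda_h\qquad\text{for every nonempty }U\subseteq S_h.\tag{16}$$

If $S_h=\{i\}$, take the constant $\xi_i=\lambda_h$. Otherwise take $\xi_i=\delta_i\sigma_i/8$, where the sign pattern $\sigma\in\{-1,1\}^{S_h}$ has probability

$$2^{-|S_h|}\Big(1+\lambda_h\sum_{\emptyset\ne U\subseteq S_h}\prod_{i\in U}\frac{8\sigma_i}{\delta_i}\Big).$$

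The inner sum has magnitude at most $16^N/\omega(S_h)$, so these numbers are nonnegative. By the orthogonality of products of signs, they sum to one and (16) holds.

Draw these variables independently at every instant, and independently of the hypotheses. For $i\in S_h$, set

$$a_{i,h}(t)=a_{i,h}+\xi_i(t)(a_{i,1-h}-a_{i,h}),\qquad a_{i,1-h}(t)=a_{i,1-h}.$$

Only one error probability of each detector is changed, and it becomes $(1+\xi_i(t))/3$. Since $|\xi_i|\le1/8$, we have $d_i(t)\ge7/24>\epsilon$. The changed probability ranges over an interval of length at most $\delta_i/12$. Every realization therefore belongs to the restricted class in the theorem.

Let $B$ be the product law with factor $a_{i,1}$ for $i\in S_0$ and factor $a_{i,0}$ for $i\in S_1$. The vector $\bigotimes_ia_{i,h}(t)$ is a multi-affine function of $(\xi_i)_{i\in S_h}$. It equals $A_h$ when all these variables are 0, and it equals $B$ when all are 1. By (16), its mean is $A_h+\lambda_h(B-A_h)$. After averaging over realizations, the pairs $(H^t,u^t)$ are thus i.i.d. with

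$$J_0=P_0A_0+\rho B,\qquad J_1=P_1A_1-\rho B.\tag{17}$$

The sum $J_0+J_1$ does not depend on $\rho$. Hence the whole observed record has the same law for both signs of $\rho$.

**The term $\Delta^\tau$.** Let $\psi$ be one of the quantities in (4). By exchanging $S_0$ and $S_1$ if necessary, arrange that $i\in S_0$ when $\psi=\bar P_i^f$, and that $i\in S_1$ when $\psi=\bar P_i^m$. The mean of $\psi$ over realizations is $P_1-\rho$, $(1+\lambda_0)/3$ or $(1+\lambda_1)/3$, according to the case. Its standard deviation is at most $k^{-1/2}$, and the means for the two signs differ by at least $2\rho_0/3$.

An estimator has the same law under both signs. By the triangle inequality, its worst-case rms error $r$ satisfies $r\ge\rho_0/3-k^{-1/2}$. We already know that $r\ge k^{-1/2}/48$, so $49r\ge\rho_0/3$. This proves a).

For b), the minimum in (5) is at most the value given by the Bayes rule of (17). The mean of $\mathcal E$ over realizations is therefore at least the average excess over that rule. By (13) and (17), the bound (14) applies with $g=2\rho_03^{-N}$. Some realization thus has $\mathcal E\ge\rho_03^{-N}/2$. Together with the static bound, this completes the proof. ∎

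## APPENDIX B: PROOF OF THEOREM 2

Constants in this appendix depend only on $N,\epsilon$ and $\beta$. Increasing $\Delta$ preserves admissibility, so we may assume that $k^{-1/2}\le\Delta^\tau$ and prove bounds of order $\Delta^\tau$. We may also assume that $\Delta$ is below a small constant, since all the errors in question are at most one. Write $\|Z\|_{\rm rms}=(E\|Z\|^2)^{1/2}$.

Let $\mathcal F_n$ be generated by all local decisions in frames $1,\ldots,n$. Let $\mathcal P_n$ be generated by $u^{t_1},\ldots,u^{t_n}$. Given $\mathcal P_n$, the probes $V_{i,h}$ of frames $1,\ldots,n$ are mutually independent, because they use disjoint sets of instants. The same holds for the lower-level probes and the vector $u^s$ within one call of (11). By induction, every probe has norm at most one. Hence $|K_i|\le1$ and $\|Q_i\|\le1$.

**Step 1: the coarse estimate.** Call frame $n$ *good* if

$$\|\tilde a_{i,h}-a_{i,h}(t_n)\|\le C_1\delta^{1/4}\qquad\text{for all }i,h.$$

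This event is determined by $\mathcal P_n$. We claim that, for a suitable $C_1$ and all $n\ge1/\delta$,

$$\Pr(\text{frame }n\text{ is not good})\le2^{N+1}\exp(-2\delta^{-1/6}).\tag{18}$$

In $F$, the vector $e(u^{t_{n-j}})$ has weight $w_j=\delta^{2/3}(1-\delta^{2/3})^j$. The initial value has weight at most $\exp(-\delta^{-1/3})\le\delta^{1/3}$. Replacing the detector parameters at $t_{n-j}$ by those at $t_n$ changes the law of $u^{t_{n-j}}$ by $O(j\delta)$, and $\sum_jw_jj\delta\le\delta^{1/3}$.

The law of the decisions is affine in $P_1$. It follows that $EF$ is within $O(\delta^{1/3})$ of the law of a static system whose detectors are those at $t_n$ and whose a priori probability is a weighted average of the $P_1(t_{n-j})$. This system satisfies (2).

Since $\sum_jw_j^2\le\delta^{2/3}$, Hoeffding's inequality shows that all entries of $F-EF$ are at most $\delta^{1/4}$ in magnitude, except with the probability in (18). The static laws satisfying (2) form a compact set on which the covariances are at least $\epsilon^3/2$. The formulas (10) have bounded derivatives on a fixed neighborhood of that set, and clipping cannot increase the error. This proves (18).

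**Step 2: the means of the probes.** Fix a good frame $n$, and write $E'$ for expectation given $\mathcal P_n$. Put $\alpha=\beta_{\min}/4$ and $\eta_{i,\ell}=\Delta^{\min\{b_i,(\ell+1)\alpha\}}$, and note that $\delta_i\le\eta_{i,\ell}$. We claim that every call at level $\ell\le L$ satisfies

$$E'V^{(\ell)}_{i,h}=\kappa\,a_{i,h}(t_n)+O(\eta_{i,\ell})\qquad\text{for some }\kappa\in[\kappa_\ell,1].\tag{19}$$

For $\ell=0$ this is the definition of a good frame. For $\ell\ge1$, let $v_j=E'V^{(\ell-1)}_{j,1-h}$. Conditioning on $H^s$ gives

$$E'V^{(\ell)}_{i,h}=\sum_{g=0}^1P_g(s)\,a_{i,g}(s)\prod_{j\ne i}\big[(2h-1)\det(v_j,a_{j,g}(s))\big].$$

Frames have constant length, so $a_{j,g}(s)=a_{j,g}(t_n)+O(\delta_j)$.

For $g=h$, the induction hypothesis shows that each factor in brackets is at least $\epsilon\kappa_{\ell-1}-O(\eta_{j,\ell-1})$. For small $\Delta$ it therefore lies in $[\epsilon\kappa_{\ell-1}/2,1]$. This term equals $\kappa a_{i,h}(t_n)+O(\delta_i)$ with $\kappa\in[\kappa_\ell,1]$.

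For $g=1-h$, each factor in brackets is $O(\eta_{j,\ell-1})$, since the determinant of parallel vectors vanishes. It remains to check that

$$\sum_{j\ne i}\min\{b_j,\ell\alpha\}\ge\min\{b_i,(\ell+1)\alpha\}.$$

If some $j\ne i$ has $b_j\ge\ell\alpha$, then that term is $\ell\alpha$. Since $N\ge3$, there is another term, and it is at least $\alpha$. Otherwise the sum is $\sum_{j\ne i}b_j\ge b_i$, by (7). This proves (19).

Write $\eta_i=\Delta^{b_i}$, which equals $\eta_{i,L}$. The probes $V_{i,0}$ and $V_{i,1}$ are conditionally independent. By (19) and (8), there are $\kappa,\kappa'\in[\kappa_L,1]$ with

$$E'K_i=\kappa\kappa'd_i(t_n)+O(\eta_i),\qquad E'Q_i=\kappa\kappa'd_i(t_n)\Pi_i(t_n)+O(\eta_i).$$

In particular, $E'K_i\ge\mu$ for small $\Delta$. Using $\|\Pi_i\|\le1/\epsilon$ and $|K_i|\le1$, we obtain

$$E'Q_i=(E'K_i)\Pi_i(t_n)+O(\eta_i),\qquad 0\le1-\mu E'K_i\le\theta,\qquad E'(1-\mu K_i)^2\le\theta.\tag{20}$$

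**Step 3: bias and memory of $W^t$.** We show that, for $t$ in an active frame $n$,

$$\big\|E[W^t-J_1^t\mid\mathcal F_{n-r}]\big\|_{\rm rms}\le C\theta^r,\qquad 0\le r\le R.\tag{21}$$

By the choice of $R$, we have $\Delta^\tau\le\theta^{r-1}$ throughout this range, and $R=O(\log(1/\Delta))$.

Let $\Omega$ be the event that frames $n-2R,\ldots,n-1$ are all good. It is determined by $\mathcal P_{n-1}$. Each update (12) multiplies $1+\|M_i\|$ by at most $1+\mu$. Hence we always have

$$\|W^t\|\le C(1+\mu)^{2RN}\le C\Delta^{-C}.$$

By (18), the complement of $\Omega$ contributes $O(\Delta^\tau)$ to (21).

On $\Omega$, condition on $\mathcal P_{n-1}$. The pair $(K_i,Q_i)$ in an update is independent of the preceding value of $M_i$. By (20) and Minkowski's inequality, the conditional rms norm $y$ of $M_i$ obeys $y_{\rm new}\le\sqrt\theta\,y+\mu$. It is therefore bounded by a constant at every stage since the last reset. The matrices of different detectors are conditionally independent, so at each such stage

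$$E\Big[\prod_i(1+\|M_i\|)^2\,\Big|\,\mathcal P_{n-1}\Big]\le C\qquad\text{on }\Omega.\tag{22}$$

This proves (21) for $r=0$.

For $1\le r\le R$, let $\mathcal H$ be generated by $\mathcal F_{n-r}$ and $\mathcal P_{n-1}$. For the copy used in frame $n$, let $M_i^{(j)}$ be its value after frame $j$, and put

$$Z_i^{(j)}=E[M_i^{(j)}\mid\mathcal H]-\Pi_i(t).$$

By (2), (3) and (8), $\|\Pi_i(t_j)-\Pi_i(t)\|\le C(n-j)\delta_i$ for $j<n$. Hence, on $\Omega$, (12) and (20) give

$$\|Z_i^{(j)}\|\le\theta\|Z_i^{(j-1)}\|+C(n-j)\eta_i,\qquad n-r<j\le n-1.$$

Iterating, and using $\sum_{v\ge1}v\theta^{v-1}<\infty$, we find

$$\|Z_i^{(n-1)}\|\le C(\eta_i+\theta^r)\big(1+\|M_i^{(n-r)}\|\big).\tag{23}$$

Given $\mathcal H$, the $N$ matrices $M_i^{(n-1)}$ and the vector $u^t$ are independent, and $u^t$ has law $J_0^t+J_1^t$. Since $T$ is affine in each matrix,

$$E[W^t\mid\mathcal H]=T\big(E[M^{(n-1)}\mid\mathcal H]\big)(J_0^t+J_1^t).$$

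If $b(S)\ge\tau$, then $\prod_{i\in S}(\eta_i+\theta^r)\le\Delta^\tau+2^N\theta^r\le C\theta^r$. Lemma 1 and (23) therefore yield

$$\|E[W^t\mid\mathcal H]-J_1^t\|\le C\theta^r\prod_i\big(1+\|M_i^{(n-r)}\|\big)\qquad\text{on }\Omega.$$

Now (22) and Jensen's inequality give (21).

**Step 4: estimation.** For an active frame, let $D_n=\sum_{t\in\text{frame }n}(W^t-J_1^t)$. Then

$$D_n=\sum_{r=0}^{R-1}\big(E[D_n\mid\mathcal F_{n-r}]-E[D_n\mid\mathcal F_{n-r-1}]\big)+E[D_n\mid\mathcal F_{n-R}].$$

For fixed $r$, the terms in parentheses are martingale differences in $n$. By (21), their rms norms are $O(\theta^r)$. Using their orthogonality in each coordinate, we get

$$\Big\|\sum_{n\text{ active}}D_n\Big\|_{\rm rms}\le C\sqrt k\sum_{r\ge0}\theta^r+Ck\theta^R\le Ck\Delta^\tau.$$

The number of instants outside active frames is $O(1/\delta+R)$. Since $\tau\ge\beta_{\min}$, this is $O(\Delta^{-\tau})$, and hence $O(\sqrt k)$. Thus $\hat J_1$ estimates $k^{-1}\sum_tJ_1^t$ with rms error $O(\Delta^\tau)$.

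The same holds for $\hat J_0$ and $k^{-1}\sum_tJ_0^t$, because $k^{-1}\sum_te(u^t)$ is within $O(k^{-1/2})$ of its mean in rms norm. The true and estimated denominators of the output ratios are at least $\epsilon$. The bounds for (4) follow.

**Step 5: fusion.** Let $\phi_n$ be the rule used in frame $n$. It is determined by $\mathcal F_{n-1}$. Regard a fixed fusion rule $f$ as a vector of zeros and ones. In frame $n$, the expected number of errors of the algorithm minus that of $f$ is $E\langle\phi_n-f,g_n\rangle$, where

$$g_n=\sum_{t\in\text{frame }n}(J_0^t-J_1^t).$$

For an active frame,

$$G_n-g_n=\sum_{t\in\text{frame }n}\big(e(u^t)-Ee(u^t)\big)-2D_n.$$

So (21) implies $\|G_n\|_{\rm rms}\le C$ and

$$\big\|E[G_n-g_n\mid\mathcal F_{n-r}]\big\|_{\rm rms}\le C\theta^r,\qquad0\le r\le R.\tag{24}$$

Clipping does not increase the Euclidean distance to $f$. Hence

$$\|\phi_{n+1}-f\|_2^2\le\|\phi_n-f\|_2^2-2k^{-1/2}\langle\phi_n-f,G_n\rangle+k^{-1}\|G_n\|_2^2.$$

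Summing over the active frames gives

$$\sum_nE\langle\phi_n-f,G_n\rangle\le C\sqrt k.\tag{25}$$

To replace $G_n$ by $g_n$, write

$$\phi_n-f=\sum_{r=1}^{R-1}(\phi_{n-r+1}-\phi_{n-r})+(\phi_{n-R+1}-f).$$

The $r$th increment is determined by $\mathcal F_{n-r}$ and has rms norm $O(k^{-1/2})$. The last term is bounded and is determined by $\mathcal F_{n-R}$. By (24) and the Cauchy–Schwarz inequality,

$$|E\langle\phi_n-f,G_n-g_n\rangle|\le Ck^{-1/2}\sum_{r\ge1}\theta^r+C\theta^R\le C\Delta^\tau.$$

Add this bound over the active frames, use (25), and allow one error at each of the $O(\sqrt k)$ remaining instants. The expected number of errors exceeds that of $f$ by at most $Ck\Delta^\tau$. Since $f$ is arbitrary, $\mathcal E\le C\Delta^\tau$. ∎

## APPENDIX C: PROOF OF THEOREM 3

We treat $P_i^f(k)$. The argument for $P_i^m(k)$ is the same with the roles of the hypotheses exchanged.

For the upper bound, run the algorithm on the last $k'=\min\{k,\lceil\delta_i^{-2/3}\rceil\}$ instants. The rate $\bar P_i^f$ over this window differs from $P_i^f(k)$ by at most $(k'-1)\delta_i\le\delta_i^{1/3}$. Moreover, using (7),

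$$(k')^{-1/2}\le k^{-1/2}+\delta_i^{1/3},\qquad\Delta^\tau\le\Delta^{b_i}=\max\Big\{\delta_i,\prod_{j\ne i}\delta_j\Big\}.$$

Theorem 2 now gives the upper bound.

We prove the lower bound term by term. The static pair in Appendix A gives the term $k^{-1/2}$.

Next, change only the false alarm probability of detector $i$ in the base system, to

$$P_i^f(t)=\tfrac13\pm\tfrac1{24}\max\{0,\ \delta_i^{1/3}-(k-t)\delta_i\}.$$

Both systems are admissible, and they differ at no more than $2\delta_i^{-2/3}$ instants. The divergence between the two records is at most $44/576$, even if the hypotheses are included. The two-point argument of Appendix A gives an rms error of at least $\delta_i^{1/3}/48$.

Finally, use the fluctuating systems of Appendix A with $S_0=\{i\}$. By (15), $\rho_0=\frac14 16^{-N}\prod_{j\ne i}\delta_j$. The probability $P_i^f(t)=(1+\lambda_0)/3$ is constant and nonrandom, and its values for the two signs of $\rho$ differ by at least $2\rho_0/3$. The observed records have the same law, so the rms error is at least $\rho_0/3$ on some realization. The largest of the three lower bounds is at least one third of their sum, which completes the proof. ∎
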